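\documentclass[graybox]{svmult}
\usepackage{amsmath}
\usepackage{newtxtext}
\usepackage{newtxmath}

\begin{document}

\title*{Can a local V-cycle turn a Krylov method into a direct solver?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{In one dimension, a discontinuous interpolation operator can cluster the spectrum of a two-level discontinuous Galerkin (DG) solver so well that a Krylov method terminates after a few steps on every mesh. We show that this cannot be achieved by local V-cycles in dimension $d\ge2$. For the symmetric interior penalty discretization of the Poisson equation on a uniform mesh of a cube, we consider all invertible V-cycles on the full dyadic hierarchy whose smoothers, transfer operators and coarse operators have stencil radius at most $r$, with arbitrary entries. Termination for all right hand sides then takes at least $c\,h^{-1}r^{-d/(d-1)}$ iterations. For $k$ up to this number, and under a mild bound on the condition number, the error operator of every Krylov polynomial of degree $k$ has energy norm at least $\exp(-Ck\,r^{d/(d-1)})$. The exponent is sharp up to the constant: for all $r$ above a fixed threshold we construct a multilevel preconditioner which attains it, uniformly in the number of levels. For periodic cycles of any type with an exact solve after $L$ coarsenings, we show that clustering forces the coarsest operator to have stencil radius at least $c\,2^{(d-1)L}$.}

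\section{Local Multilevel Methods for a Model Problem}

Multigrid methods are usually regarded as iterative, but in one dimension they need not be: cyclic reduction is an exact V-cycle with three point stencils. Gander and Lucero Lorca \cite{GL} found a less obvious example. For a 1D symmetric interior penalty (SIPG) discretization \cite{Arnold} and a Jacobi smoother, a well chosen discontinuous interpolation makes the two-level eigenvalues independent of the frequency, and GMRES becomes a direct solver. The tensor product of this interpolation loses the property in 2D. They asked whether another interpolation restores it, and what happens to the Galerkin coarse operator.

To give a fast solver, such a construction has to survive recursion. Lucero Lorca, McCoid and Outrata \cite{LMO} obtained a direct multilevel method by clustering on every level, using ideal transfer operators, which are dense in general. An exact two-level method with small stencils exists for the five point Laplacian, see \cite{LH}, but in the classical exact recursions, nested dissection \cite{George} and total reduction \cite{ST}, the stencils grow from level to level. Is this growth unavoidable? If so, can one at least cluster well enough for the Krylov method to converge superlinearly, uniformly in the mesh size? And what is the fastest convergence that stencils of a given size permit?

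Optimal two-level convergence factors are known when the smoother is fixed \cite{Brannick}. For one-level methods, there is the familiar obstruction that information travels a bounded distance per iteration, see \cite{Ruede}, but a V-cycle couples all unknowns in a single step. We know of no earlier lower bound that holds for all choices of the components of a Krylov accelerated V-cycle. On the constructive side, operator adapted multilevel bases can be localized with an error that decays exponentially in the radius \cite{Owhadi}, and $\mathcal H^2$-matrices approximate the inverse with nested bases \cite{Boerm}. For a single coarse scale, Hauck and Peterseim \cite{HP} conjectured a super-exponential localization with exponent $d/(d-1)$, which was recently proved in \cite{HMP}. We will see that the same exponent is the limit for local V-cycles, with or without Krylov acceleration.

Let $d\ge2$ and let $n=1/h$ be a power of two. We rescale the domain to $\Omega=(0,n)^d$, so that the cells are unit cubes. We identify each cell with its center and measure distances in the maximum norm. The space $V$ consists of the discontinuous piecewise polynomials of degree at most $p$ in each variable, with $m=(p+1)^d$ unknowns per cell. We use the orthonormal Legendre basis, so the Euclidean norm $\|\cdot\|$ is also the $L^2$ norm. We extend $v\in V$ by zero and write $\bar v_K$ for its mean on a cell $K$. For a set $D$ of cells of the infinite mesh we put
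\[
 |v|_{1,D}^2:=\sum_{K\in D}\Big(\|v-\bar v_K\|_K^2+\sum_{K'\sim K}|\bar v_K-\bar v_{K'}|^2\Big),
\]
where $K'\sim K$ means that the cells share a face, and we omit $D$ if it is the whole mesh. We call a symmetric matrix $A$ \emph{elliptic} if it only couples cells at distance at most one and
\begin{equation}\label{eq:ell}
 c_A|v|_1^2\le\|v\|_A^2:=v^\top Av\le C_A|v|_1^2\qquad\text{for all }v\in V .
\end{equation}
Our \emph{model problems} are the following two elliptic matrices.
\begin{enumerate}
\item[(a)] The SIPG matrix of degree $p\ge1$ for the Poisson equation with Dirichlet conditions. It is the Kronecker sum of $d$ copies of the 1D matrix $A^{(1)}$. The penalty parameter is fixed, and large enough for $A^{(1)}$ to satisfy \eqref{eq:ell} uniformly in $n$.
\item[(b)] For $p=0$, the $(2d+1)$-point scheme $v^\top Av=\sum_{K\sim K'}a_{KK'}(\bar v_K-\bar v_{K'})^2$, with arbitrary weights between two fixed positive constants.
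\end{enumerate}
Positive constants $c,C,\dots$ depend only on $d$, $p$, $c_A$, $C_A$ and the penalty parameter or the bounds on the weights.

Level $\ell$ of the hierarchy has cells of side $2^\ell$, each with at most $m$ unknowns located at its center. A matrix has \emph{reach} $\varrho$ if it does not couple unknowns at a distance larger than $\varrho$. The action of a V-cycle $B_\ell$ on a residual $g$ is given by
\begin{enumerate}
\item presmoothing, $x:=M_\ell g$,
\item coarse correction, $y:=x+P_\ell B_{\ell+1}R_\ell(g-A_\ell x)$,
\item postsmoothing, $B_\ell g:=y+M_\ell'(g-A_\ell y)$.
\end{enumerate}
Eliminating $x$ and $y$ gives the well known additive form \cite{VY}
\[
 B_\ell=(M_\ell+M'_\ell-M'_\ell A_\ell M_\ell)+(I-M'_\ell A_\ell)P_\ell\,B_{\ell+1}\,R_\ell(I-A_\ell M_\ell),
\]
which leads to the following class.

\begin{definition}
For $r\ge1$, the class $\mathcal B_r$ of \emph{multilevel preconditioners of radius $r$} consists of all matrices $B=B_0$ with
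\begin{equation}\label{eq:B}
 B_\ell=N_\ell+P_\ell B_{\ell+1}R_\ell\quad(0\le\ell<L),\qquad B_L=N_L,
\end{equation}
where $2^L\le n$ and $N_\ell$, $P_\ell$, $R_\ell$ are arbitrary real matrices of reach $r2^\ell$.
\end{definition}

A V-cycle whose components have reach $r2^\ell$ belongs to $\mathcal B_{3r}$, and this includes an exact solve on a coarsest mesh with at most $r$ cells per direction. We assume neither symmetry, nor translation invariance, nor a Galerkin relation, and all entries may depend on $n$. Block Jacobi, multicolor Gauss--Seidel, overlapping Schwarz and polynomial smoothers are covered. Line smoothers and lexicographic Gauss--Seidel are not local, and are not covered.

We measure the effect of $k$ Krylov steps by
\[
 \rho_k(B):=\min\{\|\varphi(BA)\|_A:\ \deg\varphi\le k,\ \varphi(0)=1\}.
\]
For symmetric positive definite $B$, this is exactly the worst case error reduction of $k$ preconditioned conjugate gradient steps \cite{Greenbaum}. For invertible $B$ we write $\kappa(B):=\|BA\|_A\|(BA)^{-1}\|_A$, and throughout the paper
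\[
 \sigma:=r^{d/(d-1)} .
\]

\section{Study of the preconditioned spectrum by disjoint paths}

Our main result is the following.

\begin{theorem}\label{thm:lower}
Let $A$ be one of the model problems in dimension $d\ge2$, and let $B\in\mathcal B_r$ be invertible.
\begin{enumerate}
\item[(i)] The minimal polynomial of $BA$ has degree at least $cn/\sigma$. In particular, if $B$ is symmetric, then $BA$ has at least $cn/\sigma$ distinct eigenvalues.
\item[(ii)] If $1\le k\le cn/\sigma$ and $\kappa(B)\le e^{n/k}$, then
\[
 \rho_k(B)\ge\exp\big(-Ck\,r^{d/(d-1)}\big).
\]
\end{enumerate}
There is a constant $C_*$ such that both statements remain true with an exact coarse solve $B_L=A_L^{-1}$ in \eqref{eq:B}, provided that $A_L$ has reach $r2^L$ and $2^{(d-1)L}\ge C_*r$.
\end{theorem}

For fixed $r$ and $k$, the hypotheses of (ii) hold on all sufficiently fine meshes as soon as $\kappa(B)$ grows subexponentially in $n$. The average convergence factor $\rho_k(B)^{1/k}$ is then bounded below independently of $k$, which excludes superlinear convergence of $\rho_k$ uniformly in the mesh size.

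The idea of the proof is that $A^{-1}$ transmits about $n^{d-1}$ independent modes across the domain, while the coarse levels can carry only a small fraction of them. The others have to cross on the fine levels, which is slow. We express the first fact through the value of a determinant at $z=0$, and the second through its decay at $z=\infty$.

We need some properties of the 1D SIPG matrix. It is block tridiagonal with constant blocks $a_-,a_0,a_+$, except for its first and last diagonal block. Testing \eqref{eq:ell} with long truncated plane waves shows that, for real $\theta$, the symbol $\hat a(\theta)=a_-e^{-i\theta}+a_0+a_+e^{i\theta}$ is spectrally equivalent to $\operatorname{diag}(\sin^2(\theta/2),1,\dots,1)$. Thus $0$ is a simple eigenvalue of $\hat a(0)$, and it continues to a holomorphic eigenvalue $\lambda(\theta)$ near $\theta=0$. This function is even, since $\hat a(-\theta)=\hat a(\theta)^\top$, and it is real and comparable to $\theta^2$ on the real axis. Hence $\lambda''(0)>0$, and $-\lambda(it)$ is real and strictly increasing for small $t\ge0$. We obtain $\mu_1>0$ and a strictly increasing function $t(\mu)>0$ on $(0,\mu_1]$ such that, for some real unit vector $v_\mu$,
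\begin{equation}\label{eq:bloch}
 \phi_j:=e^{jt(\mu)}v_\mu\quad\text{solves}\quad a_-\phi_{j-1}+(a_0+\mu)\phi_j+a_+\phi_{j+1}=0,\qquad j\in\mathbb Z.
\end{equation}

\begin{lemma}\label{lem:modes}
For the model problems there are constants $\gamma\in(0,1]$ and $n_0$ with the following property. For $n\ge n_0$ there are matrices $X$ and $Y$, each with $J\ge\gamma n^{d-1}$ orthonormal columns and supported in two sets of cells at distance at least $n/2$, such that
\[
 |\det(X^\top A^{-1}Y)|\ge e^{-CnJ}.
\]
\end{lemma}

\begin{proof}
Consider (a). In 1D, the form $|\cdot|_1^2$ is the direct sum of an identity and twice the three point Dirichlet Laplacian. By \eqref{eq:ell} and the min-max principle, the $j$th eigenvalue of $A^{(1)}$ is therefore comparable to $(j/n)^2$ for $j\le n$. Fix a small $\tau>0$, and take the tensor products $\psi$ of $d-1$ orthonormal eigenvectors with indices in $[\tau n,2\tau n]$. For large $n$ there are at least $(\tau n/2)^{d-1}$ of them. They are eigenvectors of the Kronecker sum in the last $d-1$ variables, with eigenvalues $\mu$ in a fixed interval $[\mu_0,\mu_1]$, $\mu_0>0$.

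For such a $\mu$, restrict \eqref{eq:bloch} to the cells $1,\dots,n$. Then $(A^{(1)}+\mu)\phi=g+g'$, where $g$ is supported in cell $1$ with $\|g\|\le C$, and $g'$ is supported in cell $n$ with $\|g'\|\le e^{Cn}$. The vector
\[
 (A^{(1)}+\mu)^{-1}g'=\phi-(A^{(1)}+\mu)^{-1}g
\]
has norm at least $e^{nt(\mu_0)/2}-C/\mu_0\ge1$ on cell $n/2$ if $n$ is large. So there are unit vectors $x$ in cell $n/2$ and $y$ in cell $n$ with $x^\top(A^{(1)}+\mu)^{-1}y\ge e^{-Cn}$. With the columns $x\otimes\psi$ and $y\otimes\psi$, the matrix $X^\top A^{-1}Y$ is diagonal with these entries.

For (b), order the cells in $n$ layers by their first coordinate, and let $X$ and $Y$ select the first and the last layer, so that $J=n^{d-1}$. Deleting the last block row and the first block column of $A$ leaves a block triangular matrix. Its diagonal blocks are diagonal, with entries bounded away from zero. By Jacobi's formula for the minors of an inverse, $|\det(X^\top A^{-1}Y)|\ge c^{(n-1)J}/\det A\ge e^{-CnJ}$. \qed
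\end{proof}

We now set $C_*:=16m/\gamma$ and consider the rational function
\[
 F(z):=\det\big(X^\top(BA-z)^{-1}BY\big).
\]
Its value $F(0)=\det(X^\top A^{-1}Y)$ does not depend on the preconditioner.

\begin{lemma}\label{lem:paths}
For $B$ as in Theorem~\ref{thm:lower} and $n\ge n_0$, we have $F(z)=O(|z|^{-\omega J})$ as $z\to\infty$, where $\omega:=c_1n/\sigma$ with a constant $c_1\in(0,1]$.
\end{lemma}

\begin{proof}
Put $w=1/z$. The relation $u=(BA-z)^{-1}Bf$ is equivalent to $u=wB(Au-f)$, and thus to
\[
 g_0=Au-f,\qquad g_{\ell+1}=R_\ell g_\ell,\qquad y_\ell=N_\ell g_\ell+P_\ell y_{\ell+1},\qquad u=wy_0,
\]
together with $y_L=N_Lg_L$, or with $y_L=g_L+(I-A_L)y_L$ for an exact coarse solve. Write the matrix of this system as $I-\mathcal K(w)$. We call the components of $u$, $g_\ell$ and $y_\ell$ nodes, and draw an edge $a\to b$ if $\mathcal K_{ba}\not\equiv0$. An edge leaving a node of $g_\ell$ or $y_\ell$ has length at most $r2^\ell$, and an edge leaving a node of $u$ has length at most one. In the ordering $u,g_0,\dots,g_L,y_L,\dots,y_0$, the matrix $I-\mathcal K(0)$ is block triangular and invertible.

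By the Cauchy--Binet formula, $F$ is a linear combination of $J\times J$ minors of $(I-\mathcal K(w))^{-1}$. The rows $\mathcal I$ of such a minor are nodes of $u$ in the support of $X$, and its columns $\mathcal J$ are nodes of $g_0$ in the support of $Y$. By Jacobi's formula, the minor equals
\[
 \frac{1}{\det(I-\mathcal K(w))}\sum_\pi\pm\prod_{a\notin\mathcal I}(I-\mathcal K(w))_{\pi(a),a},
\]
where $\pi$ runs over the bijections from the complement of $\mathcal I$ to the complement of $\mathcal J$. The denominator does not vanish at $w=0$, so it suffices to show that each nonzero term contains at least $\omega J$ factors $w$.

Fix such a term. Since $\pi$ is injective and its range avoids $\mathcal J$, iterating $\pi$ from the nodes of $\mathcal J$ gives $J$ paths along edges which end in $\mathcal I$, and \emph{no node occurs twice on these paths}. Their total length is at least $Jn/2$. Let $Z$ be the number of nodes of $u$ on the paths. Each of them contributes a factor $w$.

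Let $\ell_*$ be the smallest integer with $2^{(d-1)\ell_*}\ge C_*r$. Cutting the paths after each node of $u$ leaves $Z$ pieces. Each piece contains one node of $u$ and at most two nodes of each level $\ell<\ell_*$, because an exact coarse solve occurs only if $L\ge\ell_*$. A level $\ell\ge\ell_*$ has at most $2m(n/2^\ell)^d$ nodes altogether, and each is used at most once. Adding the lengths of the outgoing edges gives
\begin{equation}\label{eq:count}
 \frac{Jn}2\le Z\Big(1+2r\sum_{\ell<\ell_*}2^\ell\Big)+2mrn^d\sum_{\ell\ge\ell_*}2^{-(d-1)\ell}
 \le 2Zr2^{\ell_*}+\frac{\gamma n^d}4 .
\end{equation}
This is where $d\ge2$ is needed. Since $\gamma n^d\le Jn$ and $2^{\ell_*}\le2(C_*r)^{1/(d-1)}$, we get $Z\ge Jn/(8r2^{\ell_*})\ge c_1Jn/\sigma$. \qed
\end{proof}

Disjoint paths are a known way to find the order at infinity of minors of a transfer function \cite{Woude}, and counting the transport capacity of a hierarchy of meshes is familiar from pyramid computers \cite{MS}. We connect the two lemmas with the maximum principle, as in the potential theory of matrix iterations \cite{DTT}.

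\begin{proof}[of Theorem~\ref{thm:lower}]
After decreasing $c$ we may assume $n\ge n_0$. Let $T=BA$.

(i) If $\varphi$ is the minimal polynomial of $T$, then $\varphi(z)(T-z)^{-1}$ is a matrix polynomial. So $\varphi^JF$ is a polynomial, which is nonzero by Lemma~\ref{lem:modes}. Lemma~\ref{lem:paths} then gives $\deg\varphi\ge\omega$. If $B$ is symmetric, then $T$ is self-adjoint in the energy inner product, and hence diagonalizable.

(ii) Scaling $B$ changes neither $\rho_k$ nor $\kappa=\kappa(B)$, and only rescales the argument of $F$. We may thus assume $\|T\|_A=1$ and $\|T^{-1}\|_A=\kappa$. Let $k\le\omega/2$, and suppose that $\varphi(z)=\prod_i(1-z/z_i)$ has degree at most $k$ and
\[
 \|\varphi(T)\|_A\le\epsilon:=\tfrac12e^{-\Lambda k}\qquad\text{for some }\Lambda>0 .
\]
We have to show that $\Lambda\le C\sigma$. If $|z_i|\le1/(2\kappa)$, then $(I-T/z_i)^{-1}=-z_iT^{-1}(I-z_iT^{-1})^{-1}$ has energy norm at most one. Deleting such factors, we may assume $|z_i|>1/(2\kappa)$ for all $i$. At least one factor remains, since $\epsilon<1$.

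Telescoping the product gives $\varphi(z)-\varphi(T)=(z-T)D(z)$ with
\[
 D(z)=-\sum_i\frac1{z_i}\prod_{j<i}(1-z/z_j)\prod_{j>i}(I-T/z_j),
\]
and $\|D(z)\|_A\le k(5\kappa)^k\le(10\kappa)^k$ for $|z|\le2$. If $|\varphi(z)|\ge2\epsilon$, then $\varphi(z)-\varphi(T)$ has an inverse of norm at most $1/\epsilon$. For these $z$ it follows that
\[
 \|(T-z)^{-1}\|_A\le(10\kappa)^k/\epsilon ,
\]
the case $|z|>2$ being immediate. Since $B=TA^{-1}$ and $\|A^{-1}\|\le Cn^2$, we obtain $|F(z)|^{1/J}\le Cn^2(10\kappa)^k/\epsilon$ whenever $|\varphi(z)|\ge2\epsilon$.

The function
\[
 \Phi(z):=\frac1J\log|F(z)|+\frac\omega k\log|\varphi(z)|
\]
is subharmonic on the set $\{|\varphi|>2\epsilon\}$, which contains the origin, and it is bounded above near infinity by Lemma~\ref{lem:paths}. Hence $\Phi(0)$ is at most the maximum of $\Phi$ on $\{|\varphi|=2\epsilon\}$. With Lemma~\ref{lem:modes}, this reads
\[
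 -Cn\le\log(2Cn^2)+k\log(10\kappa)+\Lambda k-\Lambda\omega .
\]
Since $k\log\kappa\le n$ and $k\le\omega/2\le n$, we conclude that $\Lambda\omega\le Cn$, that is, $\Lambda\le C\sigma$. \qed
\end{proof}

\begin{remark}\label{rem:cycles}
Suppose that a cycle with components of reach $r2^\ell$ visits level $\ell$ at most $\nu_\ell$ times. Giving each visit its own copy of the intermediate vectors multiplies the terms of both sums in \eqref{eq:count} by $C\nu_\ell$. If $\sum_\ell\nu_\ell2^{-(d-1)\ell}<\infty$, we can still choose $\ell_*$ independently of $n$, and for $L\ge\ell_*$ Theorem~\ref{thm:lower} holds with $r\sum_{\ell<\ell_*}\nu_\ell2^\ell$ in place of $\sigma$. This covers the F-cycle for $d\ge2$ and the W-cycle for $d\ge3$.
\end{remark}

\section{Study of arbitrary cycles by Local Fourier Analysis}

In the periodic setting in which clustering was found in \cite{GL}, we can treat all types of cycles at once. We work on the infinite mesh, and assume that all operators commute with the shifts by $\nu\mathbb Z^d$, for some multiple $\nu$ of $2^L$. An operator of finite reach then has a matrix symbol, denoted by a hat, which is a Laurent polynomial in the Bloch multipliers $\zeta\in(\mathbb C\setminus\{0\})^d$. Real frequencies correspond to $|\zeta_1|=\dots=|\zeta_d|=1$.

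\begin{theorem}\label{thm:lfa}
Let $A$ be the SIPG operator (a) on the infinite mesh, $d\ge2$. Let $A_L$ be a periodic operator on level $L$, of reach $r2^L$, with $\det\widehat A_L\not\equiv0$. Let $B$ be any finite sum of products of $A_L^{-1}$ and periodic operators of finite reach. If the eigenvalues of $\widehat B\widehat A$ are nonzero and independent of the real frequency, then
\[
 r\ge c\,2^{(d-1)L}.
\]
\end{theorem}

\begin{proof}
The rational function $\det\widehat B\det\widehat A$ is a nonzero constant for real frequencies, and hence everywhere. Since $\widehat B$ is finite where $\det\widehat A_L\ne0$, every zero of $\det\widehat A$ is a zero of $\det\widehat A_L$. We count these zeros in the variable $\zeta_1$, for fixed $\zeta_j=e^{i\theta_j}$ with $0<\theta_j<2\pi$, $j=2,\dots,d$.

Choose a constant $\tau>0$ with $\lambda''>0$ on $[0,4\pi\tau]$ and $(d-1)\lambda(4\pi\tau)\le\mu_1$. Replacing $\nu$ by a multiple, we may assume $\tau\nu\ge1$. For integers $0\le\alpha_j<\tau\nu$, put
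\[
 \mu_\alpha:=\sum_{j=2}^d\lambda\Big(\frac{\theta_j+2\pi\alpha_j}\nu\Big)\in(0,\mu_1].
\]
If $\alpha_j\ne\alpha_j'$, then $\mu_\alpha-\mu_{\alpha'}$ is strictly monotone in $\theta_j$, by convexity. So the $\mu_\alpha$ are distinct for almost all $\theta$. The tensor product of \eqref{eq:bloch} with the corresponding 1D Bloch waves is annihilated by $A$. Therefore $\det\widehat A$ vanishes at the points $\zeta_1=e^{\nu t(\mu_\alpha)}$, which are at least $(\tau\nu)^{d-1}$ distinct numbers.

A monomial in the expansion of $\det\widehat A_L$ comes from a permutation of the at most $m(\nu/2^L)^d$ unknowns in a period, each of which is moved by at most $r2^L$. The exponent of $\zeta_1$ is the total displacement in the first coordinate divided by $\nu$, so its modulus is at most $mr(\nu/2^L)^{d-1}$. For almost all $\theta$, the Laurent polynomial $\det\widehat A_L$ in $\zeta_1$ does not vanish identically, and hence $(\tau\nu)^{d-1}\le2mr(\nu/2^L)^{d-1}$. \qed
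\end{proof}

Neither the period, nor the size of the smoothers, nor the number of coarse solves enters this bound. It thus applies to W-cycles, and to the recursive use of a fixed polynomial as in \cite{LMO}. Transfer operators of radius $r$ produce Galerkin coarse operators of radius at most $2r$ on all levels, so they can cluster the spectrum for at most $\frac1{d-1}\log_2r+C$ coarsenings.

Theorem~\ref{thm:lfa} is sharp, by static condensation \cite{George}. Eliminating the interiors of cubes of side $H=d\,2^{dL}$ leaves at most $dmH^{d-1}=m(H/2^L)^d$ unknowns per cube. These fit on level $L$, and their Schur complement has reach $CH=C'2^{(d-1)L}2^L$.

\section{Interpolation Operators Attaining the Bound}

We now show that the exponent in Theorem~\ref{thm:lower} cannot be improved. Only ellipticity is used, so rough coefficients are allowed.

\begin{theorem}\label{thm:upper}
Let $A$ be elliptic and $d\ge2$. There is a constant $r_0$ such that, for all $r\ge r_0$ and all $n$, some symmetric positive definite $B\in\mathcal B_r$ with $R_\ell=P_\ell^\top$ satisfies
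\[
 \|I-BA\|_A\le\exp\big(-c\,r^{d/(d-1)}\big).
\]
If in addition $r^{d/(d-1)}\ge Cn$, then $B=A^{-1}$.
\end{theorem}

We decompose $A^{-1}$ exactly by Schwarz sweeps on patches of growing size, in the spirit of the finite range decompositions of \cite{BT}. We then compress each sweep by local singular value decompositions, as in \cite{BL}. The main point is that the compression errors do not accumulate over the levels.

Write $a(u,v)=u^\top Av$, and let a star denote adjoints for this inner product. A \emph{cutoff} is a cellwise constant function with values in $[0,1]$. If a cutoff $\phi$ vanishes outside $D$ and changes by at most $C/t$ between adjacent cells, the discrete product rule gives
\begin{equation}\label{eq:prod}
 \|\phi v\|_A^2\le C\big(|v|_{1,D}^2+t^{-2}\|v\|_D^2\big).
\end{equation}
We also use the discrete Poincar\'e inequality $\|v\|_D\le Ct|v|_{1,D}$ on cubes $D$ of side $t$. It holds if $v$ has mean zero on $D$, or is supported in $D$.

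Fix a power of two $H\le n$. For $x\in H\mathbb Z^d\cap\overline\Omega$, let $Q(x,t)$ be the set of cells at distance less than $t$ from $x$. Let $\chi_x$ be the multilinear hat function of $x$ for the mesh size $H$, evaluated at the cell centers. These cutoffs are supported in $Q(x,H)$ and sum to one on $\Omega$. Put $\|v\|_H^2:=\|v\|_A^2+H^{-2}\|v\|^2$. By the two inequalities above and bounded overlap,
\begin{equation}\label{eq:split}
 \sum_x\|\chi_xv\|_A^2\le C\|v\|_H^2,\qquad
 \Big\|\sum_xv_x\Big\|_H^2\le C\sum_x\|v_x\|_A^2,
\end{equation}
whenever each $v_x$ is supported in $Q(x,CH)$.

We color the points $x$ by $x/H$ modulo $5$, using $q=5^d$ colors. Let $V_j\subset V$ consist of the functions supported in the patches $Q(x,2H)$ of color $j$, and let $\Pi_j$ be the $A$-orthogonal projection onto $V_j$. Patches of the same color are not coupled by $A$, so $\Pi_j$ has reach $4H$. By \eqref{eq:split}, we have $\|\cdot\|_H\le C\|\cdot\|_A$ on $V_j$, and every $v\in V$ can be written as
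\begin{equation}\label{eq:stable}
 v=v_1+\dots+v_q,\qquad v_j\in V_j,\qquad\sum_j\|v_j\|_A^2\le C\|v\|_H^2 .
\end{equation}
For $w\in V$ and $\xi\in V_1\times\dots\times V_q$, with norm $|\xi|^2:=\sum_j\|\xi_j\|_A^2$, consider the sweep
\begin{equation}\label{eq:sweep}
 w^0=w,\qquad w^j=\xi_j+(I-\Pi_j)w^{j-1},\qquad w^q=:G\xi+Sw .
\end{equation}
Here $S=I-MA$ is the error operator of a multiplicative Schwarz method. It has reach $4qH$, and $M$ has reach $CH$.

\begin{lemma}\label{lem:sweep}
The sweep has the following properties.
\begin{enumerate}
\item[(i)] $GG^*+SS^*=I$.
\item[(ii)] Every $v\in V$ equals $G\xi$ for some $\xi$ with $|\xi|\le C\|v\|_H$.
\item[(iii)] If $w'=G\xi+Sw$, then
\[
 \sum_j\|\Pi_jw\|_A^2+\|w'-w\|_H^2\le C\big(2|\xi|^2+\|w\|_A^2-\|w'\|_A^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
With $T_j=(I-\Pi_q)\cdots(I-\Pi_{j+1})$ we have
\[
 GG^*=\sum_jT_j\Pi_jT_j^*=\sum_j(T_jT_j^*-T_{j-1}T_{j-1}^*)=I-SS^* .
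\]
For (ii), use \eqref{eq:stable} and put $\xi_j=\Pi_j(v_1+\dots+v_j)$. The sweep starting from $w=0$ then gives $w^j=v_1+\dots+v_j$. In (iii), the bracket equals $|\xi|^2+\sum_j\|\Pi_jw^{j-1}\|_A^2$, by orthogonality in \eqref{eq:sweep}. It therefore controls the increments $w^j-w^{j-1}=\xi_j-\Pi_jw^{j-1}\in V_j$ in the norm $\|\cdot\|_H$, and thus also $w'-w$ and $\Pi_jw=\Pi_jw^{j-1}-\Pi_j(w^{j-1}-w)$. \qed
\end{proof}

Let $s$ be a power of two. The next lemma is a discrete counterpart, for the iterates of a sweep, of the local approximation bound in \cite{HMP}, and we claim no novelty for its exponent. We prove it by hole filling \cite{Widman} and a comparison of Gram determinants of the kind used in \cite{Li}.

\begin{lemma}\label{lem:width}
For each $x$, we have $\|\chi_xSw\|_A\le\varepsilon\|w\|_A$ on a subspace of $V$ of codimension at most $C\min(H,s)^{d-1}$. Here $\varepsilon=0$ if $H<8s$, and $\varepsilon=Ce^{-cs}$ otherwise.
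\end{lemma}

\begin{proof}
Let $j_0$ be the color of $x$, and run \eqref{eq:sweep} with $\xi=0$. For a cutoff $\phi$ supported in $Q(x,2H)$, put $z^j=\phi w^j$ for $j\ge j_0$, and $z^{j_0-1}=0$. Then $z^j-z^{j-1}\in V_j$, while $w^j$ is $A$-orthogonal to $V_j$. Hence, for $j\ge j_0$,
\begin{equation}\label{eq:cacc}
 \|z^j\|_A^2-\|z^{j-1}\|_A^2\le2a(z^j,z^j-z^{j-1})=-2a\big((1-\phi)w^j,z^j-z^{j-1}\big).
\end{equation}
If $H<8s$, let $\phi$ be the indicator of $Q(x,H)$, and require all $w^j$ to vanish on $Q(x,H+1)\setminus Q(x,H)$. These are at most $CH^{d-1}$ linear conditions on $w$. The right hand side of \eqref{eq:cacc} is then zero, so $z^q=0$ and $\chi_xSw=0$.

Now let $t:=H/s\ge8$. For $0\le i\le s$ define
\[
 Q_i:=Q(x,H+it),\qquad E_i(w):=\sum_{j\ge j_0}|w^j|_{1,Q_i}^2 .
\]
These quadratic forms satisfy $E_0\le\dots\le E_s\le C\|\cdot\|_A^2$. Fix $i\ge1$. The shell $D=Q_i\setminus Q_{i-1}$ is a union of at most $Cs^{d-1}$ cubes of side $t$, and it is described by $0<\tau<1$, where $\tau(K)=(|K-x|-H)/t-(i-1)$. We choose cutoffs $\phi$ and $\theta$ which are piecewise linear in $\tau$. The first is one for $\tau\le3/8$ and zero for $\tau\ge5/8$. The second is one for $1/4\le\tau\le3/4$ and zero outside $D$. Since $A$ has reach one and $t\ge8$,
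\[
 a((1-\phi)u,\phi v)=a(\theta(1-\phi)u,\theta\phi v)\qquad\text{for all }u,v\in V.
\]
Summing \eqref{eq:cacc} and using \eqref{eq:prod}, we find
\[
 E_{i-1}(w)\le C\sum_{j\ge j_0}\|z^j\|_A^2\le C\sum_{j\ge j_0}\big(|w^j|_{1,D}^2+t^{-2}\|w^j\|_D^2\big).
\]
If all $w^j$ have mean zero on each cube of the shell, the right hand side is at most $C(E_i-E_{i-1})(w)$. So there are a constant $\vartheta<1$ and an integer $1\le J_0\le Cs^{d-1}$ such that, for each $i$, we have $E_{i-1}\le\vartheta E_i$ on a subspace of codimension at most $J_0$.

We may assume $\dim V\ge2J_0$. Let $\beta$ be the $2J_0$th largest eigenvalue of $E_0$ relative to $A$, and suppose $\beta>0$. Restrict all forms to the span of the $2J_0$ leading eigenvectors, with an $A$-orthonormal basis. There, all eigenvalues of $E_{i-1}$ relative to $E_i$ are at most one, and at least $J_0$ of them are at most $\vartheta$. Thus
\[
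 \beta^{2J_0}\le\det E_0\le\vartheta^{sJ_0}\det E_s\le\vartheta^{sJ_0}C^{2J_0}.
\]
In all cases $\beta\le C\vartheta^{s/2}$, and $E_0\le\beta\|\cdot\|_A^2$ on a subspace of codimension less than $2J_0$. If we also require $Sw$ to have mean zero on $Q_0$, then \eqref{eq:prod} gives $\|\chi_xSw\|_A^2\le CE_0(w)$. \qed
\end{proof}

Using this bound on every level would lose a factor which grows with the number of levels. We therefore replace $\|w\|_A$ by quantities which are square summable over the scales. Let $\mathcal Q_H$ be the $L^2(\Omega)$ projection onto the continuous piecewise multilinear functions on the mesh of size $H$. We need the classical multilevel inequality \cite{Oswald}
\begin{equation}\label{eq:bpx}
 \sum_{H=1,2,4,\dots,n}H^{-2}\|v-\mathcal Q_Hv\|^2\le C\|v\|_A^2,\qquad v\in V .
\end{equation}
To check it in our setting, let $v^c$ be the continuous piecewise multilinear function on the infinite fine mesh whose value at each vertex is the mean of $v$ on one adjacent cell. Then $\|v-v^c\|+\|\nabla v^c\|\le C|v|_1$. Splitting the Fourier transform of $v^c$ at $|y|=1/H$, and approximating the low frequency part to second order, gives
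\[
 H^{-2}\|v^c-\mathcal Q_Hv^c\|_\Omega^2\le C\int_{\mathbb R^d}\min(H^{-2},H^2|y|^4)\,|\widehat{v^c}(y)|^2\,dy .
\]
The dyadic sum of these weights is at most $C|y|^2$, which proves \eqref{eq:bpx}.

\begin{lemma}\label{lem:compress}
There are a constant $C_0\ge1$ and projections $\pi_x$ of rank at most $C_0\min(H,s)^{d-1}$, with ranges supported in $Q(x,H)$, such that $\widetilde S:=\sum_x\pi_x\chi_xS$ satisfies
\[
 \|(S-\widetilde S)w\|_H^2\le C\varepsilon^2\Big(\sum_j\|\Pi_jw\|_A^2+H^{-2}\|w-\mathcal Q_Hw\|^2\Big)\qquad\text{for all }w\in V.
\]
\end{lemma}

\begin{proof}
Let $\psi$ be a cutoff of slope $1/H$ which is one on $Q(x,(4q+1)H)$ and zero outside $Q(x,(4q+2)H)$. Then $\chi_xSw=\chi_xS(\psi w)$. Put $D_x=Q(x,(4q+3)H)$, and let $w_x$ be the $A$-orthogonal projection of $w$ onto the functions supported in $D_x$. In terms of the cell blocks of $A$,
\[
 \|\psi w\|_A^2=a(w_x,\psi^2w)-\frac12\sum_{K,K'}(\psi_K-\psi_{K'})^2\,w_K^\top A_{KK'}w_{K'} .
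\]
By \eqref{eq:prod} and the Poincar\'e inequality, $\|\psi^2w\|_A\le C\|\psi w\|_A$, and therefore $\|\psi w\|_A^2\le C(\|w_x\|_A^2+H^{-2}\|w\|_{D_x}^2)$. We apply Lemma~\ref{lem:width} to $\psi w$, and add the boundedly many conditions that $\mathcal Q_Hw$ vanishes on $D_x$. On a subspace of codimension $J_1\le C_0\min(H,s)^{d-1}$ we obtain
\[
 \|\chi_xSw\|_A^2\le C\varepsilon^2b_x(w),\qquad b_x(w):=\|w_x\|_A^2+H^{-2}\|w-\mathcal Q_Hw\|_{D_x}^2 .
\]
For $\delta>0$, regard $\chi_xS$ as a map from $V$ with the squared norm $b_x+\delta\|\cdot\|^2$ to $V$ with the energy norm. By the min-max principle, at most $J_1$ of its singular values exceed $C\varepsilon$. Let $\pi_x$ be the $A$-orthogonal projection onto the corresponding left singular vectors, and let $\delta\to0$ along a sequence for which these projections converge. Then $\|(I-\pi_x)\chi_xSw\|_A^2\le C\varepsilon^2b_x(w)$ for all $w\in V$.

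By \eqref{eq:split}, it remains to bound $\sum_x\|w_x\|_A^2$. Decomposing $v=\sum_xw_x$ as in \eqref{eq:stable}, we have
\[
 \sum_x\|w_x\|_A^2=a(w,v)=\sum_ja(\Pi_jw,v_j)\le C\Big(\sum_j\|\Pi_jw\|_A^2\Big)^{1/2}\|v\|_H .
\]
Since $\|v\|_H^2\le C\sum_x\|w_x\|_A^2$, it follows that $\sum_x\|w_x\|_A^2\le C\sum_j\|\Pi_jw\|_A^2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
We first choose the patch sizes. Fix a power of two $b\ge4^dC_0$. Let $\varrho$ be the largest power of two not exceeding $r/C_1$, with a constant $C_1$ determined below, and let $s$ be the largest power of two with $C_0s^{d-1}\le(\varrho/4)^d$. For $r\ge r_0$ we have $\varrho\ge b$ and $s\ge c\sigma$. Set
\[
 H_\ell:=\min\big(b2^{d\ell},\ \varrho2^\ell,\ n\big),
\]
and let $L$ be the first index with $H_L=n$. For $\ell<L$ we then have $H_{\ell+1}\ge2H_\ell$, $H_\ell\ge2^{\ell+2}$, and
\begin{equation}\label{eq:room}
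 (H_\ell/2^{\ell+2})^d\ge C_0\min(H_\ell,s)^{d-1}.
\end{equation}
Indeed, the left hand side is $4^{-d}bH_\ell^{d-1}$ if $H_\ell=b2^{d\ell}$, and $(\varrho/4)^d$ if $H_\ell=\varrho2^\ell$. An index $\ell$ will indicate the operators for $H=H_\ell$. On the last level every patch covers $\Omega$, so $S_L=\widetilde S_L=0$.

We next define the preconditioner. For $\ell<L$, the disjoint sets $Q(x,H_\ell/2)\cap\Omega$ each contain at least $(H_\ell/2^{\ell+2})^d$ cells of level $\ell+1$. By \eqref{eq:room}, we can assign the vectors of a basis of the range of $\pi_x$ to distinct unknowns in these cells. This gives a factorization $\widetilde S_\ell=U_\ell W_{\ell+1}^\top$, in which $U_\ell$ and $W_{\ell+1}$ map level $\ell+1$ to $V$ and have reach $CH_\ell$. By Lemma~\ref{lem:sweep}(i), the matrix
\[
 G_\ell G_\ell^*A^{-1}=A^{-1}-S_\ell A^{-1}S_\ell^\top=M_\ell+M_\ell^\top-M_\ell AM_\ell^\top
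\]
is symmetric and has reach $CH_\ell$. With $W_0=I$ we put
\[
 N_\ell:=W_\ell^\top G_\ell G_\ell^*A^{-1}W_\ell,\qquad P_\ell:=W_\ell^\top U_\ell,\qquad R_\ell:=P_\ell^\top .
\]
These matrices have reach $C_1H_\ell\le r2^\ell$ for a suitable constant $C_1$, so \eqref{eq:B} defines a symmetric $B\in\mathcal B_r$.

It remains to estimate the error. Let $\xi=(\xi_0,\dots,\xi_L)$ now collect the data of all sweeps, with $|\xi|^2=\sum_\ell|\xi_\ell|^2$, and define
\[
 \mathcal T\xi:=\sum_\ell S_0\cdots S_{\ell-1}G_\ell\xi_\ell,\qquad
 \widetilde{\mathcal T}\xi:=\sum_\ell\widetilde S_0\cdots\widetilde S_{\ell-1}G_\ell\xi_\ell .
\]
Lemma~\ref{lem:sweep}(i) and $S_L=0$ give $\mathcal T\mathcal T^*=I$. Since $P_0\cdots P_{\ell-1}W_\ell^\top=\widetilde S_0\cdots\widetilde S_{\ell-1}$, we also have $BA=\widetilde{\mathcal T}\widetilde{\mathcal T}^*$. If $n\le8s$, then $\widetilde S_\ell=S_\ell$ for all $\ell$, and $B=A^{-1}$.

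In general, fix $\xi$ and put $w_{L+1}=0$ and $w_\ell=G_\ell\xi_\ell+\widetilde S_\ell w_{\ell+1}$, so that $w_0=\widetilde{\mathcal T}\xi$. By Lemma~\ref{lem:sweep}(ii) and Lemma~\ref{lem:compress}, we can write $(\widetilde S_\ell-S_\ell)w_{\ell+1}=G_\ell\eta_\ell$ with
\begin{equation}\label{eq:eta}
 |\eta_\ell|^2\le Ce^{-2cs}\Big(\sum_j\|\Pi_{\ell,j}w_{\ell+1}\|_A^2+H_\ell^{-2}\|(I-\mathcal Q_{H_\ell})w_{\ell+1}\|^2\Big).
\end{equation}
Then $w_\ell=G_\ell(\xi_\ell+\eta_\ell)+S_\ell w_{\ell+1}$, so the compressed recursion is the exact recursion for the perturbed data $\xi+\eta$. In particular $w_0=\mathcal T(\xi+\eta)$ and $\|w_0\|_A\le|\xi+\eta|$. When we sum Lemma~\ref{lem:sweep}(iii) over the levels, the energies telescope, and
\begin{equation}\label{eq:tele}
 \sum_\ell\Big(\sum_j\|\Pi_{\ell,j}w_{\ell+1}\|_A^2+\|w_\ell-w_{\ell+1}\|_{H_\ell}^2\Big)\le C|\xi+\eta|^2 .
\end{equation}
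Moreover, since $w_{\ell+1}=w_0-\sum_{i\le\ell}(w_i-w_{i+1})$ and $H_i/H_\ell\le2^{i-\ell}$,
\[
 H_\ell^{-1}\|(I-\mathcal Q_{H_\ell})w_{\ell+1}\|\le H_\ell^{-1}\|(I-\mathcal Q_{H_\ell})w_0\|+\sum_{i\le\ell}2^{i-\ell}\|w_i-w_{i+1}\|_{H_i}.
\]
By \eqref{eq:bpx}, \eqref{eq:tele} and Young's convolution inequality, the squares of these terms sum to at most $C|\xi+\eta|^2$. Summing \eqref{eq:eta} now gives $|\eta|\le Ce^{-cs}|\xi+\eta|$, and thus $|\eta|\le2Ce^{-cs}|\xi|$ if $r_0$ is large. Since $(\widetilde{\mathcal T}-\mathcal T)\xi=\mathcal T\eta$, we conclude that $\|\widetilde{\mathcal T}-\mathcal T\|\le Ce^{-cs}$ and
\[
 \|I-BA\|_A=\|\mathcal T\mathcal T^*-\widetilde{\mathcal T}\widetilde{\mathcal T}^*\|_A\le Ce^{-cs}.
\]
As $s\ge c\sigma$, a further increase of $r_0$ absorbs the factor $C$ and makes the bound at most $1/3$. Then $B$ is positive definite, and $\kappa(B)\le2$. \qed
\end{proof}

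Taking $\varphi(z)=(1-z)^k$, and combining with Theorem~\ref{thm:lower}, we obtain the best convergence that a given stencil radius permits.

\begin{corollary}\label{cor}
For the model problems with $d\ge2$, $r\ge r_0$ and $1\le k\le cn/\sigma$,
\[
 \exp\big(-Ck\,r^{d/(d-1)}\big)\le\inf_B\rho_k(B)\le\exp\big(-ck\,r^{d/(d-1)}\big),
\]
where the infimum is over all invertible $B\in\mathcal B_r$ with $\kappa(B)\le e^{n/k}$.
\end{corollary}

\begin{remark}
Our preconditioner is given in the additive form \eqref{eq:B}. Up to the constants, the infimum is the same over symmetric Galerkin V-cycles. To see this, keep the interpolations $P_\ell$, set $A_{\ell+1}=P_\ell^\top A_\ell P_\ell$, and use $\frac\tau2N_\ell$ for pre- and postsmoothing, with smoothing only on the coarsest level. This V-cycle belongs to $\mathcal B_{4r}$ and equals $\tau B+O(\tau^2)$ as $\tau\to0$, and $\rho_k$ is invariant under scaling. The damping $\tau$ may depend on $n$, so this observation serves only to identify the infimum.
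\end{remark}

\section{Conclusion}

We asked whether the clustering which makes a 1D multilevel DG solver direct can be obtained in higher dimensions. For local V-cycles on the full hierarchy, applied to our model problems, the answer is no, whatever the interpolation operators, local smoothers and coarse operators are. Within the class $\mathcal B_r$, termination in a bounded number of steps becomes possible precisely when $r$ reaches the order $h^{-(d-1)/d}$. Below this size, and in the range of Corollary~\ref{cor}, the best convergence factor per iteration is $\exp(-\Theta(r^{d/(d-1)}))$, and Krylov acceleration can change only the constant in the exponent. For periodic cycles of any type, clustering over $L$ coarsenings requires a coarse stencil of radius at least $c\,2^{(d-1)L}$.

These obstructions come from the depth of the hierarchy, and they do not decide the two-level question of \cite{GL} for the cell block-Jacobi smoother. Theorem~\ref{thm:upper} is an existence result, and we have estimated neither $r_0$ nor the setup cost. Finally, the series in Remark~\ref{rem:cycles} just fails to converge for the W-cycle in 2D, and we do not know whether Theorem~\ref{thm:lower} extends to this case.

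\begin{thebibliography}{99}

\bibitem{Arnold} D.~N. Arnold. An interior penalty finite element method with discontinuous elements. \emph{SIAM J. Numer. Anal.}, 19:742--760, 1982.

\bibitem{BL} I.~Babu\v{s}ka and R.~Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. \emph{Multiscale Model. Simul.}, 9:373--406, 2011.

\bibitem{Boerm} S.~B\"orm. Approximation of solution operators of elliptic partial differential equations by $\mathcal H$- and $\mathcal H^2$-matrices. \emph{Numer. Math.}, 115:165--193, 2010.

\bibitem{Brannick} J.~Brannick, F.~Cao, K.~Kahl, R.~D. Falgout, and X.~Hu. Optimal interpolation and compatible relaxation in classical algebraic multigrid. \emph{SIAM J. Sci. Comput.}, 40:A1473--A1493, 2018.

\bibitem{BT} D.~Brydges and A.~Talarczyk. Finite range decompositions of positive-definite functions. \emph{J. Funct. Anal.}, 236:682--711, 2006.

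\bibitem{DTT} T.~A. Driscoll, K.-C. Toh, and L.~N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Rev.}, 40:547--578, 1998.

\bibitem{GL} M.~J. Gander and J.~P. Lucero Lorca. Should multilevel methods for discontinuous Galerkin discretizations use discontinuous interpolation operators? arXiv:2103.02112, 2021.

\bibitem{George} A.~George. Nested dissection of a regular finite element mesh. \emph{SIAM J. Numer. Anal.}, 10:345--363, 1973.

\bibitem{Greenbaum} A.~Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.}, 33:181--193, 1979.

\bibitem{HMP} M.~Hauck, C.~Ma, and D.~Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.

\bibitem{HP} M.~Hauck and D.~Peterseim. Super-localization of elliptic multiscale problems. \emph{Math. Comp.}, 92:981--1003, 2023.

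\bibitem{Li} P.~Li. Harmonic sections of polynomial growth. \emph{Math. Res. Lett.}, 4:35--44, 1997.

\bibitem{LH} K.~Liu and W.~D. Henshaw. Multigrid with nonstandard coarsening. arXiv:2008.03885, 2020.

\bibitem{LMO} J.~P. Lucero Lorca, C.~McCoid, and M.~Outrata. On spectral clustering in algebraic multigrid methods. arXiv:2511.12298, 2025.

\bibitem{MS} R.~Miller and Q.~F. Stout. Data movement techniques for the pyramid computer. \emph{SIAM J. Comput.}, 16:38--60, 1987.

\bibitem{Oswald} P.~Oswald. \emph{Multilevel Finite Element Approximation}. Teubner, Stuttgart, 1994.

\bibitem{Owhadi} H.~Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. \emph{SIAM Rev.}, 59:99--149, 2017.

\bibitem{Ruede} U.~R\"ude. Conjugate gradient methods are not efficient: experimental study of the locality limitation. arXiv:2601.10322, 2026.

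\bibitem{ST} J.~Schr\"oder and U.~Trottenberg. Reduktionsverfahren f\"ur Differenzengleichungen bei Randwertaufgaben I. \emph{Numer. Math.}, 22:37--68, 1973.

\bibitem{VY} P.~S. Vassilevski and U.~M. Yang. Reducing communication in algebraic multigrid using additive variants. \emph{Numer. Linear Algebra Appl.}, 21:275--296, 2014.

\bibitem{Widman} K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.}, 5:299--308, 1971.

\bibitem{Woude} J.~W. van der Woude. On the structure at infinity of a structured system. \emph{Linear Algebra Appl.}, 148:145--169, 1991.

\end{thebibliography}

\end{document}
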